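# Counting the Local Optima of Sums of Linear Fractional Functions, with Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several geometric problems reduce to a long sequence of instances of optimizing a sum of linear fractional functions (SOLF), in which neighboring instances share almost all of their terms (called ratios). This paper asks how many local optima such instances have in total. We show that if each of $m$ ratios in one variable is present on its own interval, then their sum has $O(m\log m)$ isolated roots and local optima. Counting one instance at a time gives $O(m^2)$. The bound on roots extends to all systems of analytic functions whose subsets have nowhere vanishing Wronskians. For that class it is tight, already for arbitrarily small perturbations of ratios. For exact ratios a logarithmic gap remains. We also show that a single sum of $m$ ratios on a polytope with $n$ facets in fixed dimension $d$ has $\Theta(m^{\lceil d/2\rceil}(m+n)^{\lfloor d/2\rfloor})$ local maxima in the worst case. As applications, a simple $n$-gon has $O(n\log n)$ locally optimal monotone covers, and a weighted planar subdivision with $n$ vertices has $O(n^2\log n)$ locally optimal penetrating lines. Both bounds are tight up to the logarithm.

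## 1 Introduction

An instance of the SOLF problem has the form

$$\max_{x\in S}\ f(x)=\sum_{i=1}^m \frac{n_i(x)}{d_i(x)},$$

where the $n_i$ and $d_i$ are affine functions on $R^d$, the domain $S$ is given by $n$ linear constraints, and no $d_i$ vanishes on $S$. The terms are called *ratios*. We take $d$ to be fixed and $S$ to be a $d$-dimensional polytope.

Geometric applications produce many such instances at once. Building on [1] and [5], Chen, Daescu, Dai, Katoh, Wu, and Xu [4] reduce the minimum-area monotone cover of an $n$-gon to $O(n)$ instances. They reduce the star cover, and the $L_1$ and $L_\infty$ penetration problems, to $O(n^2)$ instances. They observe that one instance can have $O(m^d)$ critical points, all of which a root-finding method must examine, and they report that a local solver performs poorly when $m$ is large.

The instances in these reductions are closely related, since passing from one domain to the next typically changes only a few ratios. Can all of them have many local optima at the same time? One new ratio can move every root of the sum, and each instance is examined on a different domain, so there is no evident obstruction.

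To count a plateau once, we define a *local maximum* of $f$ to be a nonempty compact connected set $C$ such that $f$ is constant on $C$ and strictly smaller on $U\setminus C$, for some neighborhood $U$ of $C$ in the domain. It is *strict* if $C$ is a point. Local minima are defined likewise. A connected set on which $f$ is constant either misses $C$ or lies in $C$. In particular, distinct local maxima are disjoint.

Much is known about the roots of a single sum. The method of removing one term at a time by Rolle's theorem is classical [11], [12]; see [2], [8] for recent bounds on the real roots of sums. Such bounds apply to each instance separately. For monotone covers, counting in this way gives $O(n^2)$ local optima. For penetrations it gives $O(n^4)$, which drops to $O(n^3)$ with the observation of Daescu and Palmer [6] that an optimal line can be taken through a vertex. We know of no better bounds.

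Two other theories treat functions defined in pieces. Root bounds for splines [13] gain from the smoothness of the joins, whereas our sums need not even be continuous. Davenport-Schinzel theory shows that the envelope of $m$ segments has $\Theta(m\alpha(m))$ edges in the worst case [7], [14], where $\alpha$ is the inverse Ackermann function. It concerns maxima, in which terms cannot cancel.

Our key subproblem is the following **off-line root counting** problem:

> Given open subintervals $J_1,\dots,J_m$ of an open interval $I$, and a real analytic function $g_i$ on each $J_i$, bound the number of isolated roots of the *off-line sum* $F(x)=\sum_{i:\,x\in J_i}g_i(x)$.

We prove an $O(m\log m)$ bound when the $g_i$ are rational functions of bounded degree with only real poles. The same bound holds when they form a *Wronskian system*, that is, when they are analytic on $I$ and the Wronskian of every nonempty subset has no root in $I$. Exponentials with distinct rates are an example, so the result is an amortized form of Descartes' bound. The proof arranges the classical eliminations along a segment tree.

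For Wronskian systems the answer is $\Theta(m\log m)$, in contrast with the $\Theta(m\alpha(m))$ bound for envelopes. The lower bound is attained arbitrarily close to a system of ratios. Hence no argument that survives small perturbations of the ratios can remove the logarithm.

Constraints behave differently from changes of ratios. We construct a single sum of $m$ ratios with $\Omega(mn)$ strict local maxima on a convex $n$-gon. This determines the worst-case number of local maxima of one instance, up to a constant factor, in every fixed dimension.

As applications, we reduce the bounds for monotone covers and for penetrating lines to $O(n\log n)$ and $O(n^2\log n)$, and give lower bounds of $\Omega(n)$ and $\Omega(n^2)$. All of our bounds count roots and optima, and we make no claim about running times. We do not close the gap between $\Omega(m)$ and $O(m\log m)$ for exact ratios. Nor do we treat the star cover, whose instances involve two variables in an essential way.

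## 2 The Off-Line Root Counting Problem.

In this section, we prove the upper bound. We first show that a term can be eliminated at the loss of $O(1)$ roots, and then share the eliminations among the instances.

We call $J_i$ the *lifetime* of $g_i$. An *update* is an endpoint of a lifetime that lies in $I$. Let $u\le 2m$ be the number of updates, counted with repetition. Their positions are the *breakpoints*, which cut $I$ into at most $u+1$ open *pieces*.

For an analytic function $g$ on an open interval $J$, let $Z(g;J)$ be its number of roots counted with multiplicity, with the convention that $Z(g;J)=0$ if $g\equiv0$. Rolle's theorem gives $Z(g;J)\le Z(g';J)+1$, also when $g$ is constant. Let $Z(F)$ be the sum of $Z(F;J)$ over all pieces $J$.

### 2.1 Eliminating One Term.

An *elimination scheme of cost $\kappa$* assigns to each $A\subseteq\{1,\dots,m\}$ a linear differential operator $L_A$ with analytic coefficients on $I$, such that $L_\emptyset$ is the identity and the following hold.

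**(E1)** If $i\in A$, then $L_Ag_i=0$ on $J_i$.

**(E2)** For all $A$ and $i$, every open interval $J\subseteq I$, and every analytic $g$ on $J$,
$$Z(L_Ag;J)\le Z(L_{A\cup\{i\}}g;J)+\kappa .$$

In the next lemma, a pole of $g_i$ may lie anywhere outside $J_i$, even in the lifetimes of other terms. The applications need this freedom.

**Lemma 2.1** *Suppose each $g_i$ is a quotient of polynomials of degree at most $\delta$ whose denominator has only real roots. Then there is an elimination scheme of cost $2\delta+1$.*

**Proof.** For $A\ne\emptyset$, let $Q_A$ be the product of the denominators of the $g_i$ with $i\in A$, and put
$$L_Ag=(Q_A\,g)^{(\deg Q_A+\delta+1)}.$$
If $i\in A$, then $Q_Ag_i$ is a polynomial of degree at most $\deg Q_A+\delta$. This gives (E1).

For (E2), we claim that for every analytic $G$ on $J$, every integer $s\ge0$, and every real $p$,
$$Z(G^{(s)};J)\le Z\big(((x-p)G)^{(s+1)};J\big)+1.\tag{1}$$
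Let $H=(x-p)^{s+1}G^{(s)}$. By Leibniz's rule,
$$H'=(x-p)^s\,((x-p)G)^{(s+1)}.$$
If $H$ is constant, then $G^{(s)}$ is identically zero or has no root, and (1) holds. Otherwise, let $e=1$ if $p\in J$ and $e=0$ if not. Rolle's theorem for $H$ gives
$$Z(G^{(s)};J)+e(s+1)\le Z\big(((x-p)G)^{(s+1)};J\big)+es+1,$$
which implies (1).

For $A\neq\emptyset$ and $i\notin A$, we pass from $L_A$ to $L_{A\cup\{i\}}$ by applying (1) once for each linear factor of the denominator of $g_i$. This loses at most $\delta$ roots. For $A=\emptyset$, we first differentiate $\delta+1$ times, which loses at most $\delta+1$ more. ∎

The second scheme is Pólya's factorization [11].

**Lemma 2.2** *A Wronskian system has an elimination scheme of cost $1$.*

**Proof.** Write $W$ for the Wronskian and $g_A$ for the list $(g_j)_{j\in A}$. Put $L_Ag=W(g_A,g)/W(g_A)$. This is the monic operator of order $|A|$ whose kernel is spanned by $g_A$, so (E1) holds. For $i\notin A$, the function $\psi=L_Ag_i$ has no root in $I$. We have
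$$L_{A\cup\{i\}}g=\psi\cdot(L_Ag/\psi)',$$
because both sides are monic operators of order $|A|+1$ that annihilate $g_A$ and $g_i$. Now (E2) is Rolle's theorem. ∎

### 2.2 Sequence of Off-Line Updates.

Eliminating all terms separately on each piece loses up to $\kappa m$ roots per piece. However, once we eliminate the terms in which two adjacent pieces differ, what remains is one analytic function on their union. Each later elimination is then paid for only once on that union. We repeat this at every scale.

**Theorem 2.3** *If the terms of an off-line sum $F$ have an elimination scheme of cost $\kappa$, then*
$$Z(F)\le\kappa\big(m+2u\lceil\log_2(u+1)\rceil\big).$$

**Proof.** Build a balanced binary tree whose leaves are the pieces in order. Its internal nodes occupy at most $\lceil\log_2(u+1)\rceil$ levels. For a node $v$, let $I_v$ be the smallest open interval containing the pieces below $v$, and define
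$$A_v=\{i: J_i\text{ has an endpoint in }I_v\},\qquad G_v=\sum_{i:\,J_i\supseteq I_v}g_i,\qquad z_v=Z(L_{A_v}G_v;I_v).$$
The function $G_v$ is analytic on $I_v$. At a leaf, $A_v=\emptyset$ and $G_v=F$ on $I_v$. Thus $Z(F)$ is the sum of $z_v$ over the leaves.

Let $w$ be a child of $v$, so that $A_w\subseteq A_v$. On $I_w$, the difference $G_w-G_v$ is the sum of those $g_i$ whose lifetimes contain $I_w$ but not $I_v$. Each such lifetime has an endpoint in $I_v$, so $i\in A_v$. By (E1),
$$L_{A_v}G_w=L_{A_v}G_v\quad\text{on }I_w.$$
Applying (E2) to $G_w$ once for each element of $A_v\setminus A_w$ gives
$$z_w\le Z(L_{A_v}G_v;I_w)+\kappa|A_v|.$$
The two children $w,w'$ of $v$ have disjoint intervals inside $I_v$. Hence
$$z_w+z_{w'}\le z_v+2\kappa|A_v|.\tag{2}$$

At the root, eliminating all remaining terms leaves the zero function, so $z_{\rm root}\le\kappa m$. The intervals on one level are disjoint, so the numbers $|A_v|$ on that level add up to at most $u$. Summing (2) over the internal nodes proves the theorem. ∎

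**Corollary 2.4** *An off-line sum of $m$ rational functions of bounded degree with only real poles has $O(m+u\log(u+1))$ local optima, whatever values it is given at the breakpoints. In particular, this holds for ratios.*

**Proof.** A local optimum is a compact interval, possibly a point. If its left endpoint $a$ lies in a piece, then $F'(a)=0$ and $F$ is not constant on that piece. So there are at most $u+Z(F')$ local maxima, and the same bound holds for minima. The derivatives $g_i'$ again have bounded degree and only real poles. Apply Lemma 2.1 and Theorem 2.3 to them. ∎

## 3 Tightness Theorem for Wronskian Systems.

In this section, we show that the logarithm in Theorem 2.3 is necessary. We first find ratios whose prefix sums vanish at one point with total multiplicity $\frac12m\log_2m$. Their poles are the reciprocals of the Chebyshev points, in the recursive order familiar from fast Fourier and cosine transforms. We then split the multiple roots and move them into disjoint pieces.

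**Theorem 3.1** *Let $m=2^h$ and $I=(-\frac14,\frac14)$. There are ratios $r_1,\dots,r_m$ and, for every sufficiently small $\epsilon>0$, a Wronskian system $g_1,\dots,g_m$ on $I$ with lifetimes, such that:*

1. *the off-line sum has at least $\frac12m\log_2m$ simple roots inside its pieces;*
2. *as $\epsilon\to0$, each $g_i$ tends to $r_i$ uniformly on $\overline I$, and likewise for each derivative.*

**Proof.** Let $\phi_a$ be the $a$-th iterate of $q\mapsto q^2-2$, a monic polynomial of degree $2^a$. Under this map, each point of $(-2,2)$ has two distinct preimages in $(-2,2)$. The iterated preimages of $0$ therefore form a complete binary tree of depth $h$. Its leaves $q_1,\dots,q_m$, read from left to right, are the $m$ simple roots of $\phi_h$. Put
$$r_i(x)=\frac1{\phi_h'(q_i)\,(1-q_ix)}.$$

A *block* is the set $B$ of indices of the $2^a$ leaves below a node $\omega$ of height $a$. These leaves are the roots of $\phi_a-\omega$. For $i\in B$, the chain rule gives $\phi_h'(q_i)=\phi_{h-a}'(\omega)\,\phi_a'(q_i)$. Substituting $z=1/x$ in the partial fraction expansion
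$$\frac1{\phi_a(z)-\omega}=\sum_{i\in B}\frac1{\phi_a'(q_i)(z-q_i)}$$
yields
$$\sum_{i\in B}r_i(x)=\frac{x^{|B|-1}}{\phi_{h-a}'(\omega)\prod_{i\in B}(1-q_ix)}.\tag{3}$$

For $1\le t\le m$, let $k_t+1$ be the largest power of two dividing $t$. The set $\{1,\dots,t\}$ is a disjoint union of blocks of distinct sizes, the smallest size being $k_t+1$. By (3),
$$r_1+\dots+r_t=x^{k_t}e_t(x),$$
where $e_t$ is analytic on $\overline I$ and $e_t(0)\ne0$. For each $a<h$, there are $m/2^{a+1}$ indices with $k_t+1=2^a$, and the remaining index has $k_m+1=m$. Hence $\sum_tk_t=mh/2$.

Now define $s_0=0$ and
$$s_t(x)=e_t(x)\prod_{j=1}^{k_t}\Big(x-\epsilon\big(t+\tfrac jm\big)\Big),\qquad g_t=s_t-s_{t-1},\qquad J_t=(t\epsilon,\tfrac14).$$
Statement 2 is immediate. On $(t\epsilon,(t+1)\epsilon)$, the off-line sum equals $s_t$. For small $\epsilon$, the factor $e_t$ does not vanish there, so $s_t$ has $k_t$ simple roots in this interval. This proves statement 1.

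It remains to check the Wronskians. We have
$$r_i^{(j)}=j!\,\Big(\frac{q_i}{1-q_ix}\Big)^jr_i.$$
The Wronskian of any subset of the $r_i$ is thus a nonzero multiple of a Vandermonde determinant in the distinct numbers $q_i/(1-q_ix)$. It has no root on the compact interval $\overline I$. By statement 2, the same is true for the $g_i$ when $\epsilon$ is small. ∎

A linear bound also fails for unperturbed exponentials. Wiernik and Sharir [14] construct $m$ segments whose upper envelope has $\Omega(m\alpha(m))$ edges. View them as graphs of affine functions $\ell_i$ on intervals $J_i$, with distinct slopes after a small perturbation. Choose signs $\sigma_i$ so that at least half of the pairs of consecutive envelope edges receive opposite signs; a random choice achieves this on average. Fix a generic point under each edge. For large $\Lambda$, the off-line sum of the functions $\sigma_ie^{\Lambda\ell_i}$ has the sign of the top segment at each of these points. At most $2m$ consecutive pairs of points are separated by a breakpoint, so the sum has $\Omega(m\alpha(m))$ roots.

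## 4 Local Maxima of a Single SOLF Instance.

In this section, we determine how the number of local maxima depends on the constraints. The main step is a planar instance with $\Omega(m)$ local maxima per constraint. We begin with a lemma that lets us work with limits of sums of ratios.

**Lemma 4.1** *Let $G$ be a uniform limit, on a polytope $S$, of sums of $m-1$ ratios. If $\{x\in S:G(x)>0\}$ has at least $K$ connected components, then some sum of $m$ ratios has at least $K$ strict local maxima on $S$.*

**Proof.** Let $U_1,\dots,U_K$ be components. Each is open in $S$, and $G=0$ on $\overline{U_j}\setminus U_j$. Choose $\eta>0$ with $\max_{\overline{U_j}}G>4\eta$ for all $j$, and a sum $f_0$ of $m-1$ ratios within $\eta$ of $G$.

The function $a\mapsto\max_{x\in\overline{U_j}}(f_0(x)+a\cdot x)$ is convex, hence differentiable almost everywhere. Every maximizer $x$ is a subgradient, so the maximizer is unique for almost all $a$. Choose $a$ so that this holds for every $j$ and $|a\cdot x|\le\eta$ on $S$.

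Then $f_0+a\cdot x$ is a sum of $m$ ratios. It is at most $2\eta$ on $\overline{U_j}\setminus U_j$ and exceeds $2\eta$ somewhere in $U_j$. Its unique maximizer on $\overline{U_j}$ therefore lies in $U_j$ and is a strict local maximum. ∎

In 1-D, take $G=\prod_{j=1}^N(x-j)\big/\prod_{j=1}^{N+1}(x+j)$ on $[0,N+1]$. By partial fractions, $G$ is a sum of $N+1$ ratios, and it changes sign $N$ times. So a sum of $m$ ratios can have $\Omega(m)$ strict local maxima on an interval.

In 2-D, we use a function that vanishes on many nested parabolas, and a polygon whose boundary crosses a constant fraction of them on each edge.

**Lemma 4.2** *For $n\ge3$ and $m\ge16$, some sum of $m$ ratios has at least $(n-2)\lfloor(m-6)/10\rfloor$ strict local maxima on a convex $n$-gon.*

**Proof.** Let $S$ be the convex hull of the points $v_k=(4^k,16^k)$, $0\le k<n$, which lie on the parabola $y=x^2$. On $S$ we have $x>0$ and $y\ge x^2$. Thus $\theta=\arccos(x/\sqrt y)$ is continuous on $S$, and it is zero at the vertices.

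Let $N=m-2$, and let $G(x,y)$ be the coefficient of $t^N$ in $1/(1-2xt+yt^2)$. Replacing the $N$-th derivative in $t$ by a finite difference gives, uniformly on $S$,
$$G(x,y)=\lim_{\tau\to0}\ \frac1{N!\,\tau^N}\sum_{j=0}^N\frac{(-1)^{N-j}\binom Nj}{1-2j\tau x+j^2\tau^2y}.$$
For small $\tau$, the denominators are positive on $S$. So $G$ is a uniform limit of sums of $m-1$ ratios. By the generating function of the Chebyshev polynomials of the second kind,
$$G=y^{N/2}\,\frac{\sin((N+1)\theta)}{\sin\theta}\qquad\text{where }\theta>0.\tag{4}$$

The edge $v_kv_{k+1}$ contains the point $w_k=\frac45v_k+\frac15v_{k+1}=(\frac85\cdot4^k,\ 4\cdot16^k)$. This is the rightmost point of $S$ on the line $y=4\cdot16^k$. Hence, on the whole intersection of this line with $S$,
$$\theta\ge\arccos\tfrac45>\tfrac\pi5.\tag{5}$$
For $1\le k\le n-2$ and integers $j\ge1$ with $5(2j+1)\le N+1$, let
$$U_{k,j}=\{(x,y)\in S:\ 4\cdot16^{k-1}<y<4\cdot16^k,\ \ 2j\pi<(N+1)\theta<(2j+1)\pi\}.$$

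These sets are disjoint and open in $S$, and $G>0$ on them by (4). They are nonempty, since $\theta$ runs from $0$ to $\arccos\frac45$ along the segment $v_kw_k$. On $\overline{U_{k,j}}$ we have $\theta\le\pi/5$, so by (5) this closure avoids the two horizontal lines. Therefore $G=0$ on $\overline{U_{k,j}}\setminus U_{k,j}$, and each $U_{k,j}$ contains a component of $\{G>0\}$. There are $\lfloor(m-6)/10\rfloor$ values of $j$, and Lemma 4.1 completes the proof. ∎

Products of these two examples match the standard algebraic upper bound in every dimension.

**Theorem 4.3** *Fix $d\geq1$, and let $m$ and $n$ exceed a constant depending on $d$. The largest number of local maxima of a sum of $m$ ratios on a $d$-polytope with at most $n$ facets is*
$$\Theta\big(m^{\lceil d/2\rceil}(m+n)^{\lfloor d/2\rfloor}\big).$$
*The lower bound holds for strict local maxima.*

**Proof.** Consider a sum of functions of disjoint sets of variables on a product of polytopes. Any tuple of strict local maxima of the summands is a strict local maximum. Give each factor $\lfloor m/d\rfloor$ ratios. A product of $d$ intervals then has $\Omega(m^d)$ strict local maxima. A product of $\lfloor d/2\rfloor$ polygons from Lemma 4.2 with $\lfloor n/d\rfloor$ edges each, and one interval if $d$ is odd, has $\Omega(m^{\lceil d/2\rceil}n^{\lfloor d/2\rfloor})$. The larger of these two numbers gives the lower bound.

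For the upper bound, charge each local maximum $C$ to a face $E$ of least dimension that meets it, where $E=S$ is allowed. A vertex is charged at most once. Suppose $k=\dim E\geq1$. Then $C\cap E$ is a compact subset of the relative interior of $E$.

Let $Q$ be the product of the denominators. Let $V$ be the zero set of $Q^2\nabla f$ in the affine hull of $E$, with the gradient taken within that hull. It is defined by polynomials of degree at most $2m$, so it has at most $2m(4m-1)^{k-1}$ components by Milnor's theorem [10].

The set $C\cap E$ is a closed subset of $V$, and we claim it is also open in $V$. On the relative interior of $E$, the function $f$ has finitely many critical values, by the semialgebraic Sard theorem [3]. So all points of $V$ close enough to a point of $C\cap E$ have the same value as that point, and hence lie in $C\cap E$. It follows that $C\cap E$ contains a component of $V$, and $E$ is charged $O(m^k)$ times.

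The number of $k$-faces is at most $\binom n{d-k}$, and it is $O(n^{\lfloor d/2\rfloor})$ by the Upper Bound Theorem [9]. Use the first estimate for $k\ge\lceil d/2\rceil$ and the second for smaller $k$, and sum over $k$. ∎

## 5 Counting Local Optima of Geometric Optimization Problems.

In this section, we apply Section 2 to two of the problems treated in [4]. We derive the off-line sums directly, so no general position assumption is needed.

### 5.1 Minimum Area Monotone Cover Problem.

Let $P$ be a simple polygon with $n$ vertices. Its smallest *monotone cover* in a given direction is obtained by replacing its intersection with each line of that direction by the convex hull of this intersection. We count the local minima of the area of this cover as a function of the direction. That the directions split into $O(n)$ combinatorial classes is due to Arkin *et al.* [1].

Use coordinates $(X,Y)$ and the direction $(t,1)$. The change of variables $s=X-tY$ preserves area. The area of the cover is therefore $A^+(t)-A^-(t)$, where $A^+$ and $A^-$ are the integrals over $s$ of the largest and the smallest $Y$-coordinate in $P$.

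**Lemma 5.1** *Each of $A^+$ and $A^-$ agrees, outside the breakpoints, with an off-line sum of $O(n)$ terms. Each term has a numerator of degree at most $2$ and a denominator of degree at most $1$.*

**Proof.** By symmetry, it suffices to treat $A^+$. Call a vertex $v$ *exposed* at $t$ if the ray from $v$ in direction $(t,1)$ meets $P$ only in $v$. The directions from $v$ to the points of $P\setminus\{v\}$ form a connected set, because $P\setminus\{v\}$ is connected. This set is also closed, as one sees by triangulating $P$. Hence $v$ is exposed on at most two open intervals of $t$.

Exposed vertices have distinct coordinates $s_v(t)$, and we list them in increasing order. The first and last attain the extreme values of $s$ on $P$. Two vertices cannot exchange places while both remain exposed. Thus, as $t$ increases, the list changes only by $O(n)$ insertions and deletions, each of which creates at most two new consecutive pairs. So there are $O(n)$ triples $(v,w,J)$ in which $J$ is a maximal open interval on which $w$ directly follows $v$ in the list.

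Fix such a triple. For $t\in J$ and $s_v(t)<s<s_w(t)$, the top point of $P$ on the line $X-tY=s$ is not a vertex, since that vertex would be exposed. It therefore lies in the relative interior of an edge that is not parallel to the line. All nearby lines have their top point on the same edge. The set of these pairs $(s,t)$ is connected, so the edge is the same throughout.

Let this edge lie on $aX+bY=c$. Then $at+b\ne0$ on $J$, and the contribution of the triple to $A^+(t)$ is
$$\int_{s_v}^{s_w}\frac{c-as}{at+b}\,ds=\frac{(s_w-s_v)\big(c-a(s_v+s_w)/2\big)}{at+b}.$$
This has the required form, since $s_v$ and $s_w$ are affine in $t$. Give it the lifetime $J$. Every insertion or deletion occurs at a breakpoint, and at all other $t$ the contributions add up to $A^+(t)$. ∎

**Theorem 5.2** *The area of the monotone cover of a simple $n$-gon has $O(n\log n)$ local minima as a function of the direction. For some polygons it has $\Omega(n)$.*

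**Proof.** At most one local minimum contains the horizontal direction. The others are bounded by Lemma 5.1 and Corollary 2.4.

For the lower bound, take a regular $k$-gon of area $1$ with $k$ odd. Cut a perpendicular rectangular slot of width $\eta$ and small fixed depth $\rho$ into the middle of each side. The result has $5k$ vertices, and no two slots are parallel. In the direction of a slot, the cover omits that slot and has area at most $1-\rho\eta$.

Fix $k$ other directions that separate the slot directions. In each of them, only points within $O(\eta)$ of the mouth of a slot are omitted, so the area is $1-O(\eta^2)$ as $\eta\to0$. The area is continuous in the direction and piecewise rational. Hence, for small $\eta$, it has a local minimum between any two consecutive separating directions. ∎

### 5.2 Optimal Penetration Problem.

Let $R$ be a planar subdivision with $n$ vertices into simple polygons $R_i$ with weights $w_i$, and let one region $T$ be the target. The outside of $R$ has weight zero. We consider penetrations that traverse the whole subdivision, and identify them with lines. The *cost* of a line $L$ is
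$$\sum_iw_i\cdot{\rm length}(L\cap{\rm int}\,R_i),$$
with length measured in the $L_1$, $L_2$, or $L_\infty$ metric. The domain is the set of lines meeting $T$. The first step of the proof below is the reduction to lines through a vertex from [6].

**Theorem 5.3** *In each of the three metrics, the cost has $O(n^2\log n)$ local minima. For some subdivisions it has $\Omega(n^2)$.*

**Proof.** Let $C$ be a local minimum, and suppose $L\in C$ contains no vertex. Then $T$ has vertices on both sides of $L$. The maximal vertex-free open strip of lines parallel to $L$ and containing $L$ thus has finite width, and all its lines meet $T$. Within the strip the cost is an affine function of the offset, so by minimality it is constant. All lines of the strip then belong to $C$, and so do its bounding lines, since $C$ is closed. Hence every local minimum contains a line through a vertex.

Fix a vertex $v$ and make it the origin. Call a line through $v$ *special* if it is vertical, has slope $0$ or $\pm1$, or contains another vertex. Only $O(n)$ local minima contain a special line. Suppose $C$ contains a line through $v$ but no special one, and let $x_0$ be the least slope of such a line. All lines through $v$ with slope near $x_0$ meet $T$. So $x_0$ is an isolated root of the derivative of the cost with respect to the slope. It remains to show that there are $O(n\log n)$ such roots.

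A nonspecial line $Y=xX$ can meet an edge collinear with $v$ only at $v$, so we ignore these edges. Split the others at the $Y$-axis. This leaves $O(n)$ segments $e$, each on a line $a_eX+b_eY=1$. The segment $e$ is crossed for an open interval $J_e$ of slopes. The crossing has abscissa $X_e=1/(a_e+b_ex)$, whose sign is constant on $J_e$.

Along each of the two rays from $v$, the integral of the weight with respect to $|X|$ equals $\sum_e(w_e^--w_e^+)|X_e|$. Here the sum is over the crossed segments, and $w_e^-$ and $w_e^+$ are the weights on the sides of $e$ facing toward and away from $v$. So for suitable constants $c_e$, the cost is
$$\|(1,x)\|\sum_{e:\,x\in J_e}\frac{c_e}{a_e+b_ex}.$$

For $L_1$ and $L_\infty$, split the lifetimes at $0$ and $\pm1$. The norm is then affine on each lifetime, and the cost is an off-line sum of $O(n)$ ratios. For $L_2$, the derivative of the cost is
$$\frac1{\sqrt{1+x^2}}\sum_{e:\,x\in J_e}\frac{c_e(a_ex-b_e)}{(a_e+b_ex)^2}.$$
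In all three cases the breakpoints are special slopes. Lemma 2.1 with $\delta=2$ and Theorem 2.3 bound the number of isolated roots of the derivative by $O(n\log n)$. Summing over $v$ gives the upper bound.

For the lower bound, let $\eta=1/(4k)$. Give weight $1$ to the rectangles
$$[2i,2i+1]\times[1,1+\eta]\quad\text{and}\quad[2i,2i+1]\times[-1-\eta,-1],\qquad 0\le i\le k.$$
Give weight $0$ to the $k$ rectangular gaps in each row and to the target $T=[0,2k+1]\times[-1,1]$. Choose one gap in each row. The lines $X=aY+b$ that cross both rows within the chosen gaps form a nonempty compact convex set of pairs $(a,b)$. They have cost zero, and every other sufficiently close line has positive cost. This gives $k^2$ local minima with $O(k)$ vertices. ∎
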